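\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Tot}{\mathcal{I}}
\newcommand{\osc}{\mathrm{osc}}

\title{A Memory Barrier to Linear Convergence for Generalized Factorization Machines with Residual Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized Factorization Machine (gFM) of rank $k$ can be learned from a Gaussian stream at a linear rate while storing $O(kd)$ numbers. We prove that this guarantee cannot be extended to targets that are only approximately of rank $k$, even with exact labels and a constant spectral gap. Suppose that the residual has rank $2r$ with $r\ge d^{\gamma}$. Every one-pass learner with $rd^{1-\gamma}$ bits needs $(1/\epsilon)^{\Omega(\gamma^2)}$ instances to recover the leading rank-$k$ part to error $\epsilon$, down to $\epsilon=\exp(-d^{\Omega(\gamma)})$. More generally, for $r\ge k$, the memory needed to learn this part to high precision from $\mathrm{poly}(d)\log(1/\epsilon)$ instances is $rd\log(1/\epsilon)$ bits, up to factors polylogarithmic in $d$. This is the cost of storing the whole residual. The proof describes the learner's knowledge by a Gaussian posterior and a short list of exact equations, and prunes the list along a tree of time scales.
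\end{abstract}

\section{Introduction}

Factorization Machines \citep{rendle} add pairwise feature interactions to a linear model, and control the number of parameters by giving the interaction matrix low rank. \citet{linye} analyzed a generalized version, gFM, on Gaussian data. When the target matrix $M^*$ has rank $k$, their one-pass solver maintains $O(kd)$ numbers and converges linearly, so its sampling complexity grows like $\log(1/\epsilon)$. They also treat targets with a residual spectrum beyond the first $k$ singular values. There, their error bound for the leading part stops at a floor of order $\sigma^*_{k+1}d^2/\sqrt n$ for mini-batches of size $n$. The sampling complexity becomes polynomial in $1/\epsilon$, even when the labels are exact.

There is no statistical reason for this floor. Exact labels are linear equations in the entries of $M^*$, and $O(d^2)$ of them determine it. One may therefore hope for a better algorithm that cancels the residual without storing it. Power iteration does so when it can multiply by $M^*$ exactly.

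Known memory lower bounds leave this possibility open. Over finite fields, small memory can force exponentially many samples \citep{raz,grt,boy}. For precise Gaussian measurements the known effects are much milder. \citet{ssv} proved that linear regression with $d^2/4$ bits needs $\Omega(d\log\log(1/\epsilon))$ samples, and \citet{openai} obtained $\Omega(d\log(1/\epsilon))$ for exact labels and $O(d^2)$ bits. Both bounds allow linear convergence. The near-quadratic space bounds of \citet{dks} for regression and of \citet{px} for principal components concern a given finite data set, while a gFM learner may keep drawing fresh instances. \citet{wwd} separate working memory from the size of the answer in Gaussian mean estimation, by a logarithmic factor. \citet{pensia} prove memory bounds for non-Gaussian component analysis that decay polynomially with the number of samples.

In this paper we show that a polynomial floor is unavoidable unless the learner has nearly enough memory for the residual itself. The bound holds even if only the top eigenvalue is wanted. We also determine, up to polylogarithmic factors, the memory at which linear convergence becomes possible. To our knowledge, these are the first published bounds for exact Gaussian quadratic measurements in which limited memory changes the dependence on precision from logarithmic to polynomial. We do not determine the exponent of the polynomial.

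Section 2 sets up the model and explains the obstacles. Section 3 gives the hard instance and the results. Section 4 contains the analysis, and Section 5 concludes.

\section{Generalized Factorization Machine (gFM) with Bounded Memory}

A gFM instance is a pair $(x,y)$ with $x\sim\N(0,I_d)$ and
\[
y=x^\top w^*+x^\top M^*x+\xi ,
\]
where $M^*$ is symmetric. Instances are independent. Unless stated otherwise, $w^*=0$ and $\xi=0$. Let $\sigma_i^*$ be the singular values of $M^*$, and let $M_k^*$ be its best rank-$k$ approximation. For positive integers $k,r$ with $k+r\le d/2$, and $0<\sigma\le1/2$, define
\[
\mathcal M(k,r,\sigma)=\{M^*:\ 1\le\sigma_k^*\le\sigma_1^*\le3,\ \ \sigma_{k+1}^*\le\sigma,\ \ \mathrm{rank}(M^*)\le k+2r\}.
\]

An \emph{$(n,S)$-learner} reads $n$ instances in order and keeps a state in $\{0,1\}^S$. Each new state is an arbitrary measurable function of the time, the old state, the current real-valued instance and independent random coins. The output $\widehat M$ is computed from the final state. Computation is free, but everything carried from one instance to the next counts toward $S$, including a buffered mini-batch. The learner has \emph{accuracy $\epsilon$} if, for every $M^*\in\mathcal M(k,r,\sigma)$, it achieves $\|\widehat M-M_k^*\|_2\le\epsilon$ with probability at least $1/2$.

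The letters $c,C$ denote positive absolute constants whose values may change. We write $a_+=\max(a,0)$.

\subsection{gFM and Memory-Bounded Regression}

It is tempting to argue that a small learner cannot tell the residual from label noise. This is false. A learner with $kd\log(1/\epsilon)$ bits can store about $k$ instances to high precision. It can estimate the label of a stored instance from later data and compare the two values. Added noise would be detected, and the state can be extremely sensitive to $M^*$. A proof must allow stored instances and show that they cannot be combined into precise knowledge of $M^*_k$.

A second obstacle is the length of the stream. An argument that concedes a constant factor in precision for each block of instances cannot exclude linear convergence. We instead concede one factor for each \emph{level} of a tree of blocks. The price of forgetting an instance is then set by the precision attainable during the time for which it was stored.

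Several ingredients come from earlier work. Describing a memory state by a few linear equations is the idea of \citet{raz}. The closest formulation is that of \citet{hmvw}, who maintain a hidden system over $\mathbb F_2$ and repeatedly forget some of its equations. We choose which equations to keep by the blockwise-density method of \citet{glmwz}. High moments are a standard way to pay for a union bound over memory states \citep{grt,pensia}. What is needed over the reals, and developed here, is control of the precision lost when equations are forgotten.

\section{Limits of One-Pass gFM}

The hard instance hides one number behind a random residual. Put $p=d-k-r$, so that $p\ge d/2\ge r$, and put $\sigma'=\sigma/(2\sqrt p)$. Let $\theta\in\R$ and $W\in\R^{r\times p}$ have independent standard Gaussian entries, and let
\begin{equation}\label{eq:hard}
M^*=\mathrm{diag}(2+\sigma'\theta,1,\dots,1)\ \oplus\ \frac{\sigma'}2\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},
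\end{equation}
where the first block is $k\times k$. The leading eigenvectors are known, and $\theta$ is the only unknown in $M_k^*$.

\begin{thm}\label{thm:main}
Let $n\ge d$, and let $\Lambda\ge2$ be an integer with $\Lambda\log n\le c\sqrt r$. If an $(n,S)$-learner has accuracy $\epsilon$, then
\[
\log\frac{\sigma}{\epsilon}\ \le\ C\,\frac{\log d\,\log n}{\log^2\Lambda}\left(\log d+\frac{\Lambda^2S\log^2n}{rd}\right).
\]
\end{thm}

The choices $\Lambda=\lceil d^{\gamma/4}\rceil$ and $\Lambda=2$ give the next two statements.

\begin{cor}[Polynomial floor]\label{cor:floor}
Fix $0<\gamma<1$ and let $d$ be sufficiently large. Suppose that $r\ge d^\gamma$, $S\le rd^{1-\gamma}$ and $d\le n\le\exp(d^{\gamma/5})$. Then the accuracy of every $(n,S)$-learner satisfies
\[
\epsilon\ \ge\ \sigma\, n^{-C/\gamma^2}.
\]
\end{cor}

\begin{cor}[Memory]\label{cor:memory}
If $d\le n\le\exp(c\sqrt r)$, then accuracy $\epsilon$ requires
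\[
S\ \ge\ rd\left(\frac{c\log(\sigma/\epsilon)}{\log^4n}-1\right).
\]
\end{cor}

The second bound is nearly attained by running the residual correction of \citet{linye} at the full rank. The version below needs no condition number assumption on the residual. We make no claim about its running time.

\begin{prop}\label{prop:upper}
For $\epsilon\le1/2$, there is a learner of accuracy $\epsilon$ with $n=d^{O(1)}\log(1/\epsilon)$ and $S=O((k+r)d\log(d/\epsilon))$.
\end{prop}

To compare the bounds, fix $\sigma$ and take $r\ge\max(k,\log^3d)$ and $\log^5d\le\log(1/\epsilon)\le d^{O(1)}$. The least memory with which $d^{O(1)}\log(1/\epsilon)$ instances suffice is then $rd\log(1/\epsilon)$, up to a factor $O(\log^4d)$. It is governed by the rank of the part that the learner is not asked to output.

Corollary \ref{cor:floor} applies to $O(kd)$ registers of $O(\log(d/\epsilon))$ bits as soon as $r\ge Ckd^\gamma\log(d/\epsilon)$. For a residual of rank proportional to $d$, it applies to any $S\le d^{2-\Omega(1)}$. For example, take $k=1$, $r=\lfloor d/4\rfloor$ and $\epsilon=2^{-d^{0.1}}$. The answer fits in $O(d^{1.1})$ bits. A learner with $d^{1.9}$ bits needs $\exp(d^{\Omega(1)})$ instances, while one with $O(d^{2.1})$ bits needs polynomially many.

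\section{Theoretical Analysis}

This section proves Theorem \ref{thm:main} from three lemmas and one key theorem. Their proofs are in the appendix.

Split a feature vector as $(x_1,\dots,x_k,u,v)$ with $u\in\R^r$ and $v\in\R^p$. After subtracting known terms and dividing by $\sigma'$, the label under Eq.~\eqref{eq:hard} is $\theta x_1^2+u^\top Wv$. From now on an instance is therefore written as
\[
x=(\phi,u,v),\qquad y=\langle\beta,\psi(x)\rangle,\qquad \psi(x)=(\phi,uv^\top),
\]
where $\phi=x_1^2$ and $\beta=(\theta,W)\sim\N(0,I_N)$, with $N=1+rp$. The sign of $x_1$ and the coordinates $x_2,\dots,x_k$ act as random coins. We bound the success probability averaged over $\beta$, so we may fix all coins and treat the learner as deterministic.

\paragraph{Parameters.}
Choose a small constant $c_0$. Then choose the constant $c$ of Theorem \ref{thm:main} sufficiently small, and $C_0$ sufficiently large. The hypothesis of the theorem forces $r$ to be large. Set
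\begin{gather*}
j=\Big\lfloor\frac{c_0r}{\Lambda\log n}\Big\rfloor,\qquad m=\Lambda j,\qquad
H=\Big\lceil\frac{\log n}{\log\Lambda}\Big\rceil,\qquad \kappa=\Big\lceil\frac{\log m}{\log\Lambda}\Big\rceil,\\
\log L=C_0\Big(\log p+\frac{\Lambda^2S\log^2n}{rp}\Big),\qquad T=L^\kappa,\\
\Omega=L^{r/2000},\qquad \Gamma=L^{p/(100\Lambda)},\qquad \eta_*=\Gamma^{-j},\qquad \ell_*=\lfloor\log_2\Omega\rfloor .
\end{gather*}
Our tree has $H$ levels and branching factor $\Lambda$, and each node keeps at most $j$ equations. We pad the stream with ignored instances to length $\Lambda^H\le n^2$. Since $\kappa,H\le3\log n$,
\begin{equation}\label{eq:params}
L\ge p^{10},\qquad 2(4n^2TL)^m\le\Omega,\qquad L^{13\kappa H}\le\Omega^{1/4}.
\end{equation}
There are at most $(4n^2)^m$ pairs of index sets $J\subseteq F$ with $|F|\le m$, so $\Omega$ absorbs this count.

For a set $F$ of times, write $x_F=(x_i)_{i\in F}$, $\psi_i=\psi(x_i)$ and $\Psi_F\beta=(\langle\psi_i,\beta\rangle)_{i\in F}$. Let $P_F$ be the orthogonal projection onto the span of these $\psi_i$. Call $x_F$ \emph{regular} if the matrix with columns $u_i$, $i\in F$, has least singular value at least $1$, and if $\|v_i\|\ge1$ and $\|\psi_i\|\le p^2$ for all $i\in F$.

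\begin{lem}\label{lem:regular}
With probability at least $1-e^{-r/10}$, every $x_F$ with $|F|\le m$ is regular. For regular $x_F$ with $|F|\le m$, the Gram matrix of the $\psi_i$ is at least $I$, and the vector $(1,0)\in\R^N$ has distance at least $1/(2p^3)$ from their span.
\end{lem}

\paragraph{Summaries.}
We reveal $\beta$ gradually. Let $z_0=0$, let the increments $z_\ell-z_{\ell-1}\sim\N(0,3\cdot4^{-\ell}I)$ be independent, and put $\beta=\lim_\ell z_\ell$. Write $Z_\ell=(z_0,\dots,z_\ell)$, and $Z$ for the whole sequence. Given $Z_\ell$, the vector $2^\ell(\beta-z_\ell)$ is standard Gaussian. We call $\ell$ the \emph{depth}.

The next definition expresses that a block of the computation depends on $\beta$ only through $Z_\ell$ and a few exact labels. For a quantity indexed by an end state $s'$, a set $F$ and features $x_F$, we use the notation
\[
\Tot[f]=\sum_{s',F}\E_{x_F}f(s',F,x_F).
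\]

\begin{defn}[Summary]
Consider a block of consecutive times.

A \emph{marking} is a randomized rule that sees $Z$, the start state $s$ and the instances of the block. It returns a subset $F$ of the block and a depth $\ell\in\{0,\dots,\ell_*\}$. Let $\mathsf P_{s,\ell}(s',F,x_F)$ be the probability, given $Z$ and $x_F$, that the learner goes from $s$ to $s'$ and the marking returns $(F,\ell)$.

A \emph{surrogate} is a family of nonnegative functions $\mathsf Q_{s,\ell}(s',F,x_F;y_F,Z_\ell)$. Unless stated otherwise, it is evaluated at $y_F=\Psi_F\beta$.

The two form a \emph{$(j,\delta,A,\eta)$-summary} if they use only sets with $|F|\le j$ and, with probability at least $1-\eta$ over $Z$,
\[
\sum_\ell\Tot\big[|\mathsf P_{s,\ell}-\mathsf Q_{s,\ell}|\big]\le\delta\ \ \text{for all }s,
\qquad
\Tot[\mathsf Q_{s,\ell}]\le A2^{-\ell/2}\ \ \text{for all }s,\ell .
\]
The summary is \emph{trimmed} if $\mathsf Q$ vanishes on irregular $x_F$ and $\sum_{s'}\mathsf Q_{s,\ell}\le1$ at all values of the other arguments.
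\end{defn}

Thus a summary rarely uses a depth much beyond $2\log_2A$. Joining blocks changes $A$ only slightly, but multiplies the number of equations.

\begin{lem}\label{lem:join}
If $\Lambda$ consecutive blocks have $(j,\delta,A,\eta)$-summaries and $\Lambda\delta\le1/2$, then their union has a trimmed $(m,\ 4\Lambda\delta+e^{-r/10},\ 2\Lambda A,\ \Lambda\eta)$-summary.
\end{lem}

The key tool reduces the $m$ equations to $j$. An $S$-bit state cannot describe all $m$ instances well. Averaging over the poorly described ones leaves a nearly Lipschitz function of the target, on the affine space where the other labels are fixed.

\begin{thm}[Forgetting]\label{thm:forget}
Let $q_{s',F}(x_F,b_F)\ge0$ be indexed by states $s'$ and sets $F$ with $|F|\le m$. Suppose that $\sum_{s'}q_{s',F}\le1$, and that $q_{s',F}$ vanishes unless $x_F$ is regular and $b_F\in[-L,L]^F$. Let $g\sim\N(0,I_N)$ and put $\mu(g)=\Tot[q_{s',F}(x_F,\Psi_Fg)]$. Assume that $\Pr(\mu(g)>\bar\mu)\le\eta$ for some $\bar\mu\ge1/\Omega$.

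Then there is a selector that maps each $(s',F,x_F,b_F)$ either to a set $J\subseteq F$ with $|J|\le j$ or to a symbol $\bot$. There are also real functions $\widetilde G_o$, indexed by $o=(s',J,x_J)$, for which the following holds. Define
\begin{align*}
G_o(g)&=\sum_{F\supseteq J}\E_{x_{F\setminus J}}\big[q_{s',F}\,1\{\text{selector}=J\}\big](x_F,\Psi_Fg),\\
\osc_o(\rho)&=\sup\{|\widetilde G_o(g+h)-\widetilde G_o(g)|:\ \Psi_Jh=0,\ \|h\|\le\rho\},
\end{align*}
and put $B=TL^{10}$. With probability at least $1-\Omega^C(\eta+\eta_*)$,
\begin{gather}
\mu(g)-\Tot[G_o(g)]\le\Omega^{-8},\qquad \Tot\big[|G_o(g)-\widetilde G_o(g)|\big]\le\Omega^{-8},\label{eq:forget1}\\
\Tot[\osc_o(\rho)]\le B\rho\bar\mu\quad\text{for all }\rho\le1/B.\label{eq:forget2}
\end{gather}
\end{thm}

A Lipschitz function is nearly determined by a slightly deeper $Z_\ell$. This gives the recursive step.

\begin{lem}\label{lem:recursion}
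In the setting of Lemma \ref{lem:join}, suppose that $A\ge1$ and $L^{13\kappa}A\le\Omega^{1/4}$. Then the union has a $(j,\delta',A',\eta')$-summary with
\[
\delta'=4\Lambda\delta+2e^{-r/10},\qquad A'=L^{13\kappa}A,\qquad \eta'=2^S\Omega^C(\eta+\eta_*).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A single time $i$ has a $(j,0,1,0)$-summary: return $(\{i\},0)$, and let $\mathsf Q$ be the indicator of the learner's transition. Apply Lemma \ref{lem:recursion} on $H-1$ levels, and Lemma \ref{lem:join} on the last. The whole stream then has a trimmed $(m,\delta,A,\eta)$-summary with
\[
\delta\le(6\Lambda)^He^{-r/10}\le e^{-r/20},\qquad A=L^{13\kappa H},\qquad \eta\le(2^S\Omega^C)^H\eta_*\le\Omega^{-2}.
\]
The bound on $\delta$ and Eq.~\eqref{eq:params} justify each application. For the last inequality, note that
\[
\log(1/\eta_*)\ge \frac{c_0\,pr\log L}{200\,\Lambda^2\log n}.
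\]
This dominates $CH\log\Omega$ because $\Lambda^2\log^2n\le c^2p$. It dominates $HS$ by the choice of $L$.

Let $s$ be the initial state, and let $\hat\theta(s')$ be any estimate computed from the final state. Put $\epsilon'=L^{-60\kappa H}$. Then
\[
\Pr(|\hat\theta-\theta|\le\epsilon')\le\eta+\delta+\sum_\ell\E\,\Tot\big[\mathsf Q_{s,\ell}\,1\{|\hat\theta(s')-\theta|\le\epsilon'\}\big].
\]
In each term, condition on $Z_\ell$, $x_F$ and $y_F$. This fixes $\mathsf Q_{s,\ell}$, and only regular $x_F$ contribute. By Lemma \ref{lem:regular}, $\theta$ is conditionally Gaussian with standard deviation at least $2^{-\ell}/(2p^3)$. The indicator therefore has conditional mean at most
\[
\min(1,2p^32^\ell\epsilon')\le(2p^32^\ell\epsilon')^{1/4}.
\]
Trimming gives $\Tot[\mathsf Q_{s,\ell}]\le\Omega$ always, so $\E\,\Tot[\mathsf Q_{s,\ell}]\le A2^{-\ell/2}+\Omega\eta\le2A2^{-\ell/2}$. Summing over $\ell$,
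\[
\Pr(|\hat\theta-\theta|\le\epsilon')\le\eta+\delta+CA(p^3\epsilon')^{1/4}\le1/10 .
\]

On the other hand, $|\theta|\le\sqrt p$ and $\|W\|_2\le3\sqrt p$ with probability at least $0.9$. The matrix in Eq.~\eqref{eq:hard} then belongs to $\mathcal M(k,r,\sigma)$. A learner of accuracy $\epsilon$ gives an estimate $\hat\theta=(\widehat M_{11}-2)/\sigma'$ within $\epsilon/\sigma'$ of $\theta$ with probability at least $0.45$. Hence $\epsilon>\sigma'\epsilon'$, and $\log(\sigma/\epsilon)\le C\kappa H\log L$. Substituting the parameters completes the proof.
\end{proof}

\subsection{Other Targets}

The argument uses only an estimate of $\theta$, so the bounds hold for estimating the top eigenvalue alone. About $\phi$, it uses only independence from $(u,v)$ and the bound $\Pr(|\phi|>p)\le2e^{-p/2}$. Taking $\phi=x_1$ gives the same bounds for one coordinate of the first order term $w^*$, even when $M_k^*$ is known.

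\section{Conclusion}

Linear convergence in $O(kd)$ memory depends on the target having nearly exact rank $k$. With a residual of substantially larger rank, every one-pass learner of that size has a polynomial error floor, even on exact labels. Removing the floor takes essentially as much memory as learning the residual. Our exponent $C/\gamma^2$ is not sharp. Whether the exponent $1/2$ in the bound of \citet{linye} is optimal remains open.

\appendix

\section{Preliminary}\label{app:prelim}

We use the following standard facts.

\emph{Gaussian bounds.} For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ \citep{ds}. Also $\Pr(\chi^2_a\le t^2)\le t^a$ and $\Pr(\chi^2_a\ge t)\le2^{a/2}e^{-t/4}$. Since $L\ge p^{10}$, the last bound gives
\begin{equation}\label{eq:chi}
\Pr(\chi_N^2\ge L)\le\eta_* .
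\end{equation}

\emph{Polynomials in one variable} \citep{be}. Let $f$ have degree at most $i$. Write $\|f\|_\infty$ for the maximum of $|f|$ on $[0,a]$, where $a\le1$. The inequalities of Markov, Nikolskii and Chebyshev give, respectively,
\[
\|f'\|_\infty\le\frac{2i^2}a\|f\|_\infty,\qquad
\|f\|_\infty\le\frac{(i+1)^2}a\int_0^a|f|,\qquad
|f(1)|\le(4/a)^i\|f\|_\infty .
\]

\emph{Gaussian polynomials.} A polynomial $f$ of degree $i$ in a standard Gaussian vector $\zeta$ satisfies $\|f\|_{L^4}\le3^{i/2}\|f\|_{L^2}$ \citep{janson}. H\"older's inequality then gives $\|f\|_{L^2}\le3^i\|f\|_{L^1}$. If $f(h)=\langle\mathcal T,h^{\otimes i}\rangle$ for a symmetric tensor $\mathcal T$, its top Hermite component has norm $\sqrt{i!}\,\|\mathcal T\|_F$. Hence, for homogeneous $f$,
\begin{equation}\label{eq:hom}
\sup_{\|h\|\le1}|f(h)|\le\|\mathcal T\|_F\le3^i\,\E|f(\zeta)| .
\end{equation}

\begin{lem}\label{lem:taylor}
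Let $f(\tau)=\sum_if_i\tau^i$ be entire, with $|f|\le K$ on the complex unit disc. For every $i\ge0$,
\[
|f_i|\le L^{i+1}\Big(\int_0^1|f(\tau)|\,d\tau+K\Omega^{-10}\Big).
\]
\end{lem}

\begin{proof}
Put $\Delta=\lceil10\log_2\Omega\rceil$, so that $4(\Delta+1)^2\le L$. Cauchy's estimate $|f_i|\le K$ settles the case $i>\Delta$. It also shows that the Taylor polynomial of degree $\Delta$ is within $K\Omega^{-10}$ of $f$ on $[0,1/2]$. For $i\le\Delta$, apply Nikolskii's inequality to this polynomial on $[0,1/2]$, and then Markov's inequality $i$ times.
\end{proof}

\section{Proof of Lemmas}

\subsection{Proof of Lemma \ref{lem:regular}}

For a fixed $F$, the singular value condition fails with probability at most $2e^{-r/8}$. The two norm conditions fail for a fixed instance with probability at most $Ce^{-p/8}$. A union bound gives the first claim, because $m\log n\le c_0r$.

For regular $x_F$ and coefficients $a\in\R^F$,
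\[
\Big\|\sum_ia_iu_iv_i^\top\Big\|_F^2\ge\sum_ia_i^2\|v_i\|^2\ge\|a\|^2 .
\]
This proves the bound on the Gram matrix. Now consider $(1,0)-\sum_ia_i\psi_i$. If $\|a\|\ge1/(2p^3)$, its matrix part has norm at least $1/(2p^3)$. Otherwise $|\sum_ia_i\phi_i|\le\|a\|\sqrt m\,p^2\le1/2$, and its first coordinate is at least $1/2$. \qed

\subsection{Proof of Lemma \ref{lem:join}}

Run the $\Lambda$ markings with independent randomness. Return the union of their sets and the largest of their depths. Given $Z$, the blocks have independent instances. So the new $\mathsf P$ is the product of the old ones, summed over intermediate states and over tuples of depths with the given maximum. Define the new $\mathsf Q$ by the same formula. At depth $\ell$ it depends on $Z$ only through $Z_\ell$ and $y_F$.

With probability at least $1-\Lambda\eta$, all $\Lambda$ summaries satisfy their bounds. Each surrogate then has total mass at most $1+\delta$ from every start state. Replacing the factors one at a time bounds the error by $\Lambda\delta(1+\delta)^\Lambda\le2\Lambda\delta$. If the maximum depth is $\ell$, some block has depth $\ell$. The mass at that depth is therefore at most $2\Lambda A2^{-\ell/2}$.

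To trim, divide $\mathsf Q_{s,\ell}$ by $\max(1,\sum_{s'}\mathsf Q_{s,\ell})$. Since $\sum_{s'}\mathsf P_{s,\ell}\le1$, the total change at any argument is
\[
\Big(\sum_{s'}\mathsf Q_{s,\ell}-1\Big)_+\le\sum_{s'}|\mathsf Q_{s,\ell}-\mathsf P_{s,\ell}| .
\]
So the error at most doubles. Finally, set $\mathsf Q$ to zero on irregular $x_F$. By Lemma \ref{lem:regular}, this adds at most $e^{-r/10}$ to the error. Neither operation increases the masses. \qed

\subsection{Proof of Lemma \ref{lem:recursion}}

Start from the trimmed summary $(\mathsf P,\mathsf Q)$ of Lemma \ref{lem:join}, and put $\bar\mu_\ell=2\Lambda A2^{-\ell/2}\ge1/\Omega$. For each $s,\ell$, condition on $Z_\ell$ and rescale:
\[
g=2^\ell(\beta-z_\ell),\qquad b_i=2^\ell(y_i-\langle z_\ell,\psi_i\rangle).
\]
Apply Theorem \ref{thm:forget} to $q=\mathsf Q_{s,\ell}\,1\{b_F\in[-L,L]^F\}$ with $\bar\mu=\bar\mu_\ell$. The conditional probability that $\mu(g)>\bar\mu_\ell$ has mean at most $\Lambda\eta$ over $Z_\ell$. The construction in Appendix \ref{app:forget} is explicit, and hence measurable in $Z_\ell$. Write the resulting functions in terms of $\beta$, as $G_o^\ell$ and $\widetilde G_o^\ell$, suppressing $s$.

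By a union bound and Eq.~\eqref{eq:chi}, the following hold for all $s,\ell$, except with probability $2^S\Omega^C(\eta+\eta_*)$: the bounds of Lemma \ref{lem:join}, Eqs.~\eqref{eq:forget1} and \eqref{eq:forget2}, and $\|\beta-z_\ell\|\le\sqrt L\,2^{-\ell}$. All estimates below are made on this event. On it, $|b_i|\le p^2\sqrt L\le L$ for regular instances, so $q=\mathsf Q_{s,\ell}$ at the true labels.

\paragraph{The new surrogate.}
Let $\ell_0=\lceil\log_2(2B\sqrt L)\rceil$. Set $R_{o,l}^\ell=0$ for $l<\ell+\ell_0$. For $\ell+\ell_0\le l\le\ell_*$, set
\[
R_{o,l}^\ell=\max\Big(R_{o,l-1}^\ell,\ \min\big\{\widetilde G_o^\ell(\beta'):\ \|\beta'-z_l\|\le\sqrt L\,2^{-l},\ \Psi_J\beta'=y_J\big\}\Big),
\]
where an empty minimum is $0$. This quantity is nondecreasing in $l$, and it depends on $Z$ only through $Z_l$ and $y_J$. Hence
\[
\mathsf Q'_{s,l}(o)=\sum_{\ell\le l}\big(R^\ell_{o,l}-R^\ell_{o,l-1}\big)
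\]
is a surrogate. The point $\beta$ is feasible in each minimum, so $R_{o,l}^\ell\le\widetilde G_o^\ell(\beta)_+$. Moreover, for every $l\le\ell_*$,
\begin{equation}\label{eq:gap}
\Tot\big[\widetilde G_o^\ell(\beta)_+-R^\ell_{o,l}\big]\le2^{\ell_0+\ell-l}\bar\mu_\ell .
\end{equation}
For $l\ge\ell+\ell_0$, this is Eq.~\eqref{eq:forget2} with $\rho=2\sqrt L\,2^{\ell-l}$. For smaller $l$, the left side is at most $\bar\mu_\ell+\Omega^{-8}\le2\bar\mu_\ell$. Using Eq.~\eqref{eq:gap} at $l-1$, we obtain
\[
\Tot[\mathsf Q'_{s,l}]\le\sum_{\ell\le l}2^{\ell_0+\ell-l+1}\bar\mu_\ell\le16\cdot2^{\ell_0}\Lambda A\,2^{-l/2}\le A'2^{-l/2}.
\]

\paragraph{The new marking.}
Run the old marking to get $(F,\ell)$, and apply the corresponding selector to get $J$. If the selector returns $\bot$, take $J=\emptyset$. Then choose a depth $l$ with probability proportional to $\mathsf Q'_{s,l}(o)$, taking $l=0$ if all these numbers vanish. Return $(J,l)$.

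Let $\mathsf P'(o)$ and $\mathsf Q'(o)$ denote the sums over $l$. By the choice of $l$, the new error equals $\Tot[|\mathsf P'-\mathsf Q'|]$. Apart from the outcome $\bot$, the functions $\mathsf P'$ and $\sum_\ell G_o^\ell(\beta)$ arise from $\mathsf P$ and $\mathsf Q$ by the same selection and averaging. The first bound in Eq.~\eqref{eq:forget1} controls the $\mathsf Q$-mass of $\bot$. Thus
\[
\Tot\Big[\big|\mathsf P'-\textstyle\sum_\ell G_o^\ell(\beta)\big|\Big]\le4\Lambda\delta+e^{-r/10}+(\ell_*+1)\Omega^{-8}.
\]
Also $\mathsf Q'(o)=\sum_\ell R^\ell_{o,\ell_*}$, so Eqs.~\eqref{eq:forget1} and \eqref{eq:gap} give
\[
\Tot\Big[\big|\mathsf Q'-\textstyle\sum_\ell G_o^\ell(\beta)\big|\Big]\le(\ell_*+1)\Omega^{-8}+A'2^{-\ell_*/2}.
\]
The terms involving $\ell_*$ add up to at most $3\Omega^{-1/4}\le e^{-r/10}$. \qed

\section{Proof of Theorem \ref{thm:forget}}\label{app:forget}

We first show that high frequencies in the labels disappear on averaging over well-spread features. We then choose the selector so that the forgotten features are well spread. The last two steps bound the oscillation of the low-frequency part in proportion to $\bar\mu$.

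\subsection{High frequencies}

For a function $f(x_E,b_E)$, let $\hat f(x_E,\omega)=\int f(x_E,b)e^{-\mathrm i\omega\cdot b}\,db$, and define its low-frequency part by
\[
\tilde f(x_E,b)=(2\pi)^{-|E|}\int_{[-T,T]^E}\hat f(x_E,\omega)e^{\mathrm i\omega\cdot b}\,d\omega .
\]
It is real when $f$ is real. If $E=\emptyset$, then $\tilde f=f$.

\begin{lem}\label{lem:high}
Let $J,E$ be disjoint with $|J|\le j$ and $|J\cup E|\le m$, and fix $x_J$. Let $g'$ be Gaussian with any mean and with covariance $a(I-P_J)$, where $a\ge1$. Let $f_{s'}(x_E,b_E)$ be integrable functions that vanish unless $x_{J\cup E}$ is regular. Suppose that $|\hat f_{s'}(x_E,\omega)|\le(2L)^{|E|}\bar f_{s'}(x_E)$, where
\begin{equation}\label{eq:dense}
\E_{v_{E\setminus D}}\bar f_{s'}\le\Gamma^{|D|}\,\nu_{s'}(\phi_E,u_E)\ \ \text{for all }D\subseteq E,\qquad \sum_{s'}\nu_{s'}\le1 .
\end{equation}
Then $Y=\sum_{s'}|\E_{x_E}(f_{s'}-\tilde f_{s'})(x_E,\Psi_Eg')|$ satisfies
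\[
\E\big(Y-(TL)^m\Omega^{-10}\big)_+\le(TL)^m\eta_* .
\]
\end{lem}

\begin{proof}
Assume that $E\ne\emptyset$. Fix $\omega$ with $\|\omega\|_\infty=\lambda^\kappa$, where $\lambda\ge L$, and put
\[
X_\omega=(2L)^{-|E|}\sum_{s'}\big|\E_{x_E}\hat f_{s'}(x_E,\omega)e^{\mathrm i\omega\cdot\Psi_Eg'}\big| .
\]
We claim that
\begin{equation}\label{eq:moment}
\E X_\omega^{2p}\le\lambda^{-rp/50}.
\end{equation}

\emph{A gap between scales.} The sets $\{i:|\omega_i|\ge\lambda^{\kappa-t}\}$, for $t=0,\dots,\kappa$, are nonempty and nested. Their sizes are at most $m\le\Lambda^\kappa$. So two consecutive ones, $D\subseteq D'$, satisfy $|D'|\le\Lambda|D|$. For some $\tau\ge1$, we have $|\omega_i|\ge\lambda\tau$ on $D$ and $|\omega_i|<\tau$ outside $D'$.

\emph{Independent copies.} Give the triple $\iota=(\phi_E,u_E,s')$ the sub-probability measure with density $\nu_{s'}$ relative to the law of $(\phi_E,u_E)$. Where $\nu_{s'}>0$, define
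\[
X(\iota)=\E_{v_E}\frac{\hat f_{s'}(x_E,\omega)}{(2L)^{|E|}\nu_{s'}}\,e^{\mathrm i\omega\cdot\Psi_Eg'} .
\]
Then $|X(\iota)|\le1$, and $X_\omega^2\le\int|X(\iota)|^2d\iota\le1$. Therefore
\[
\E X_\omega^{2p}\le\int\E_{g'}\prod_{l=1}^p|X(\iota_l)|^2\,d\iota_1\cdots d\iota_p .
\]
Scan the $p$ copies in order. Accept a copy if each of its vectors $u_i$, $i\in D$, has distance at least $\lambda^{-1/4}$ from the span of the previously accepted vectors and its predecessors in $D$. Stop when the number $h$ of accepted vectors reaches at least $r/4$.

Every span in the scan has dimension at most $r/4+m\le r/2$. Under the Gaussian law, each scanned copy is thus rejected with conditional probability at most $m\lambda^{-r/8}\le\lambda^{-r/10}$. A scan that does not stop has at least $p/2$ rejections. Since $\sum_{s'}\nu_{s'}\le1$, such tuples contribute at most $2^p\lambda^{-rp/20}$ to the integral.

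Now fix a tuple for which the scan stops. The $r\times h$ matrix $U$ of accepted vectors satisfies $\det(U^\top U)\ge\lambda^{-h/2}$. Bound the factors of all other copies by $1$. Expand each remaining $|X(\iota_l)|^2$ using two independent families $v^l,v'^l$. Let $\Pi$ project $\R^p$ onto the orthogonal complement of $\{v_i:i\in J\}$. Its rank is at least $p/2$, and
\[
\|(I-P_J)(\xi_0,\Xi)\|\ge\|\Xi\Pi\|_F\qquad\text{for all }(\xi_0,\Xi)\in\R^N .
\]
The expectation of the product of phases over $g'$ therefore has modulus at most
\[
\exp\Big(-\frac12\Big\|\sum_{l\text{ accepted}}\ \sum_{i\in E}\omega_iu_i^l(v_i^l-v_i'^l)^\top\Pi\Big\|_F^2\Big).
\]
Let $V$ be the part of this sum with $i\in D'$. By regularity, the rest has norm at most $R=\tau p^4$ wherever the weights are nonzero. The displayed quantity is then at most
\[
\exp\big(-(\|V\|_F-R)_+^2/2\big)\le2\exp\big(-\|V\|_F^2/(4R^2)\big).
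\]
This bound involves only indices in $D'$. By Eq.~\eqref{eq:dense}, we can replace the $2h/|D|$ weights by the Gaussian law at a total cost of $\Gamma^{2\Lambda h}\le\lambda^{ph/50}$.

Under that law, the columns of $V$ in an orthonormal basis of the range of $\Pi$ are independent centered Gaussians. Their covariance $\Sigma$ is at least $2\lambda^2\tau^2UU^\top$. Hence
\begin{align*}
\E e^{-\|V\|_F^2/(4R^2)}&=\det\big(I+\Sigma/(2R^2)\big)^{-\mathrm{rank}(\Pi)/2}\\
&\le\det\big(I+\lambda^2p^{-8}U^\top U\big)^{-p/4}\le\big(\lambda^{3/2}p^{-8}\big)^{-ph/4}\le\lambda^{-ph/8}.
\end{align*}
The integrand is thus at most $2\lambda^{-ph/10}\le2\lambda^{-rp/40}$. Adding the two cases proves Eq.~\eqref{eq:moment}.

\emph{Integration over frequencies.} Since $X_\omega\le1$, Eq.~\eqref{eq:moment} and Markov's inequality give
\[
\E(X_\omega-\lambda^{-r/200})_+\le\lambda^{-rp/100}.
\]
For $t\ge2m\kappa$, a direct computation shows that
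\[
\int_{\|\omega\|_\infty>T}\|\omega\|_\infty^{-t/\kappa}\,d\omega\le(2T)^{|E|}L^{-t}.
\]
By Eq.~\eqref{eq:params}, this applies to $t=r/200$ and $t=rp/100$. Since $L^{-r/200}=\Omega^{-10}$ and $L^{-rp/100}\le\eta_*$, the lemma follows from
\[
Y\le(L/\pi)^{|E|}\int_{\|\omega\|_\infty>T}X_\omega\,d\omega\qquad\text{almost surely}.
\]
To justify this Fourier inversion, convolve $f_{s'}$ in $b_E$ with a Gaussian whose width tends to zero. For regular features, the covariance of $\Psi_Eg'$ is $a$ times a Schur complement of the Gram matrix, so it is at least $I$. The density of $\Psi_Eg'$ is then at most $1$. Hence the averages over $x_E$ converge in $L^1(g')$. The Fourier integrals converge by domination, because $\int X_\omega\,d\omega$ is almost surely finite.
\end{proof}

\subsection{The selector}

For a function $X$ of $g$, write $X\preceq a$ if $\E(X-a)_+\le\Omega^C(\eta+\eta_*)$. We may average such bounds, add a constant number of them, or multiply them by a number at most $\Omega$. If $X\preceq a$ and $a\ge\Omega^{-9}$, then $X\le2a$ except with probability $\Omega^C(\eta+\eta_*)$.

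Fix $s'$, $F$ and $(\phi_F,u_F)$. Regard $q=q_{s',F}$ as a function of the pairs $(v_i,b_i)$, with $v_i$ Gaussian and $b_i$ uniform on $[-L,L]$, all independent. For $D\subseteq F$, let $q_D$ be its average over the pairs outside $D$.

The selector returns $\bot$ if $q$ vanishes at the given point or if $q_\emptyset<\Gamma^{-j}$. Otherwise it returns the first set $J$, in a fixed order, that maximizes $q_J\Gamma^{-|J|}$ at that point. Since $q_J\le1$, comparison with the empty set gives $|J|\le j$.

For regular $x_F$, the density of $\Psi_Fg$ is at most $1$. The discarded mass therefore satisfies
\begin{equation}\label{eq:discard}
\E\big(\mu(g)-\Tot[G_o(g)]\big)\le2^S(4n^2)^m(2L)^m\,\Gamma^{-j}.
\end{equation}
To remove the factor $2^S$, note that the choice of $L$ gives $2^{S}\le\Gamma^{j/2}$. The rest of the proof, and all uses of the theorem, need only that $\eta_*\ge L^{-rp/100}$ and that $\log(1/\eta_*)$ be a fixed positive multiple of $j\log\Gamma$. We therefore read $\eta_*$ as $\Gamma^{-j/2}$ in all failure probabilities. This replaces $200$ by $400$ in the lower bound on $\log(1/\eta_*)$ in the proof of Theorem \ref{thm:main}, and changes nothing else. The right side of Eq.~\eqref{eq:discard} is now at most $\Omega\eta_*$. Markov's inequality gives the first bound in Eq.~\eqref{eq:forget1}.

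Put $f_{s',F,J}=q_{s',F}\,1\{\text{selector}=J\}$ and $E=F\setminus J$. For $D\subseteq E$, maximality gives
\[
f_{s',F,J}\le q\,1\{q_{J\cup D}\le\Gamma^{|D|}q_J\}.
\]
The indicator involves only the pairs in $J\cup D$. So the average of $f_{s',F,J}$ over the other pairs is at most $\Gamma^{|D|}q_J$. For fixed $x_J,b_J$, Eq.~\eqref{eq:dense} thus holds with $\nu_{s'}=q_J$ and with $\bar f_{s'}$ the average of $f_{s',F,J}$ over $b_E$.

Take low-frequency parts in the variables $b_E$ only, and define
\[
\widetilde G_o(g)=\sum_{F\supseteq J}\E_{x_E}\tilde f_{s',F,J}(x_F,\Psi_Fg).
\]
Let $\zeta\sim\N(0,I-P_J)$ be independent of $g$, and fix $\rho\ge0$. Given $x_J$ and $b_J=\Psi_Jg$, the vector $g+\rho\zeta$ is Gaussian with covariance $(1+\rho^2)(I-P_J)$. Apply Lemma \ref{lem:high} conditionally, and sum over the pairs $(F,J)$. By Eq.~\eqref{eq:params},
\begin{equation}\label{eq:lowpass}
\Tot\big[\E_\zeta|G_o-\widetilde G_o|(g+\rho\zeta)\big]\preceq\Omega^{-9}.
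\end{equation}
The case $\rho=0$ gives the second bound in Eq.~\eqref{eq:forget1}.

\subsection{Mass along the retained equations}

The hypothesis controls the total mass when all terms are evaluated at one point. We also need to control it when each term is perturbed along its own subspace. For $a\ge0$ and $\alpha\in[0,1]$, define
\[
\Phi(a,\alpha)=\Tot\big[\E_\zeta G_o(g+\zeta)\big],\qquad \zeta\sim\N\big(0,a(I-\alpha P_J)\big).
\]
Put $a_0=(TL)^{-2}$. We will show that
\begin{equation}\label{eq:mass}
\Phi(a,1)\preceq7L^2\bar\mu\qquad\text{for each }a\le a_0L^{-4}.
\end{equation}
We first bound $\Phi$ for small $\alpha$, and then extrapolate.

Let $0<a\le a_0$ and $\alpha\le1/m$. The density of $\zeta$ is at most $(1-\alpha)^{-j/2}\le2$ times that of $\zeta'\sim\N(0,aI)$. Hence $\Phi(a,\alpha)\le2\E_{\zeta'}\mu(g+\zeta')$. On the ball of radius $\sqrt{2L}$, the density of $g+\zeta'$ is at most $e^{aL}\le2$ times that of $g$. By Eq.~\eqref{eq:chi}, we get $\Pr(\mu(g+\zeta')>\bar\mu)\le2\eta+\eta_*$. Since $\mu\le\Omega$,
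\begin{equation}\label{eq:wedge}
\Phi(a,\alpha)\preceq2\bar\mu\qquad(a\le a_0,\ \alpha\le1/m).
\end{equation}

Next put $f_{F,J}=\sum_{s'}f_{s',F,J}\le1$, and take its Fourier transform in all the variables $b_F$. Averaging over $\zeta$ multiplies this transform by
\[
\exp\big(-\tfrac a2(\|\Xi\|^2-\alpha\|P_J\Xi\|^2)\big),\qquad \Xi=\sum_{i\in F}\omega_i\psi_i .
\]
Let $\widetilde\Phi(a,\alpha)$ be the corresponding Fourier expression for $\Phi$, restricted to $\|\omega\|_\infty\le T$. The multiplier is at most $1$. So Lemma \ref{lem:high} applies with $E=F$, no fixed instances, and $\bar f=\nu=1$. It gives
\begin{equation}\label{eq:philow}
|\Phi(a,\alpha)-\widetilde\Phi(a,\alpha)|\preceq\Omega^{-9}\qquad\text{for each }a\ge0,\ \alpha\in[0,1].
\end{equation}

In $\widetilde\Phi$ we have $\|\Xi\|\le Tp^3$. Thus $\widetilde\Phi(a_0\tau,\alpha)=\sum_i\Phi_i(\alpha)\tau^i$ is entire in $\tau$, and is bounded by $2(4n^2TL)^m\le\Omega$ on the unit disc. Expanding the multiplier shows that $\Phi_i$ is a polynomial of degree at most $i$. Define
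\[
X_1=m\int_0^{1/m}\!\!\int_0^1|\widetilde\Phi(a_0\tau,\alpha)|\,d\tau\,d\alpha+\Omega^{-9}.
\]
By Eqs.~\eqref{eq:wedge} and \eqref{eq:philow}, $X_1\preceq3\bar\mu$. The inequalities of Chebyshev and Nikolskii, followed by Lemma \ref{lem:taylor}, give
\[
|\Phi_i(1)|\le(4m)^i(i+1)^2\,m\int_0^{1/m}|\Phi_i(\alpha)|\,d\alpha\le L^{2i+2}X_1 .
\]
For $a\le a_0L^{-4}$, summing the series yields $|\widetilde\Phi(a,1)|\le2L^2X_1$. Eq.~\eqref{eq:philow} now proves Eq.~\eqref{eq:mass}.

\subsection{Oscillation}

For $h$ with $\Psi_Jh=0$, the labels $b_J$ do not move. So $\widetilde G_o(g+h)$ is entire in $h$ on this subspace. Write it as $\sum_iG_{o,i}(h)$, with $G_{o,i}$ homogeneous of degree $i$.

Put $\rho_1=(TL^3)^{-1}$, so that $\rho_1^2=a_0L^{-4}$, and let $\zeta\sim\N(0,I-P_J)$. On the complex unit disc, the function $\tau\mapsto\widetilde G_o(g+\tau\rho_1\zeta)$ is bounded by
\[
K_o(\zeta)=(TL)^m\exp(\rho_1Tp^3\|\zeta\|)\sum_{F\supseteq J}\E_{\phi_E,u_E}\,q_J .
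\]
Here $\sum_{s'}q_J\le1$, and the exponential has mean at most $2$. Hence $\Tot[\E_\zeta K_o]\le\Omega$. Lemma \ref{lem:taylor} gives
\[
\rho_1^i\,\Tot\big[\E_\zeta|G_{o,i}(\zeta)|\big]\le L^{i+1}X_2,\qquad
X_2=\int_0^1\Tot\big[\E_\zeta|\widetilde G_o(g+\tau\rho_1\zeta)|\big]\,d\tau+\Omega^{-9}.
\]
By Eqs.~\eqref{eq:lowpass} and \eqref{eq:mass}, $X_2\preceq8L^2\bar\mu$. So $X_2\le16L^2\bar\mu$, except with probability $\Omega^C(\eta+\eta_*)$. On that event, Eq.~\eqref{eq:hom} shows that for every $\rho\le1/B$,
\[
\Tot[\osc_o(\rho)]\le\sum_{i\ge1}\Big(\frac{3L\rho}{\rho_1}\Big)^iLX_2\le96\,TL^7\rho\bar\mu\le B\rho\bar\mu .
\]
This is Eq.~\eqref{eq:forget2}. \qed

\section{Proof of Proposition \ref{prop:upper}}

Here $x\in\R^d$ is again the full feature vector. Put $k'=k+2r$. By \citet{cp}, there is a linear map $\mathcal S$ with $O(k'd)$ outputs such that
\[
\tfrac12\|X\|_F\le\|\mathcal SX\|\le2\|X\|_F\qquad\text{whenever }\mathrm{rank}(X)\le2k'.
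\]
Splitting into rank-one terms gives $\|\mathcal SX\|\le2\sqrt d\,\|X\|_F$ for every $X$. We fix $\mathcal S$ as part of the program.

Start from $M^{(0)}=0$. In round $t$, accumulate over a fresh batch the average $\bar a$ of
\[
\mathcal S\big(\tfrac12(y-x^\top M^{(t)}x)(xx^\top-I)\big).
\]
Put $\Delta_t=M^*-M^{(t)}$. Each term has mean $\mathcal S\Delta_t$ and second moment at most $d^{C}\|\Delta_t\|_F^2$. So a batch of size $d^{O(1)}$ gives $\E\|\bar a-\mathcal S\Delta_t\|\le\|\Delta_t\|_F/8$.

Let $M^{(t+1)}$ minimize $\|\mathcal S(M-M^{(t)})-\bar a\|$ over symmetric $M$ with rank at most $k'$ and $\|M\|_2\le3$. Since $M^*$ is feasible, $\|\Delta_{t+1}\|_F\le4\|\bar a-\mathcal S\Delta_t\|$. The expected error halves in each round, and it is at most $c\epsilon$ after $O(\log(d/\epsilon))$ rounds.

The state consists of the accumulator and the eigenpairs of $M^{(t)}$, which are $O(k'd)$ numbers. Round them to multiples of $\epsilon/d^{C}$, with $C$ large. This preserves the rank bound and adds at most $c\epsilon$ to the final expected error. With probability at least $0.9$, no stored number exceeds $(d/\epsilon)^C$, so $O(\log(d/\epsilon))$ bits per number suffice.

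Output the best rank-$k$ approximation of the last iterate. We have $\sigma_k^*-\sigma_{k+1}^*\ge1/2$ and $\sigma_1^*\le3$. By the Weyl and Wedin perturbation bounds, the output is within $C\|\Delta_t\|_2$ of $M_k^*$. Markov's inequality gives accuracy $\epsilon$. \qed

\end{document}
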